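# MINIMIZING FISHER INFORMATION OVER MIXTURES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

SUMMARY: Bickel and Collins considered mixtures of a one-parameter family satisfying positivity, tail, analyticity and completeness conditions, among others. They proved that the mixture of least Fisher information is unique on the real line, and that the support of its mixing measure has no finite accumulation point. We give a short, self-contained proof. One separation argument yields both the minimizer and a sequence of test functions converging to its score. Several of the original hypotheses are dropped, and three more are needed only to check the equalizer property at an atom at $\pm\infty$.

## 1. INTRODUCTION

Bickel and Collins (1982) studied the minimum of the Fisher information for location,

$$I(F)=\begin{cases}\int (f')^2/f\,dx & \text{if } F \text{ has an absolutely continuous density } f \text{ on } R,\\ \infty&\text{if it does not,}\end{cases}\tag{1.1}$$

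over a class of mixtures

$$\mathcal F=\Big\{\int_E F_\gamma\,\nu(d\gamma):\ \nu\text{ a probability measure on }E\Big\},\tag{1.2}$$

where $E=[a,b]$ and $-\infty\le a<b\le\infty$. Their Theorem 1 says that, for a sufficiently regular family $F_\gamma$, a minimizing $\nu$ is discrete and its atoms can accumulate only at $\pm\infty$.

Section 2 contains a new proof of that theorem. Section 3 gives two examples concerning its scope: a contaminated scale family that the original hypotheses exclude, and a family for which the mass at infinity is not determined by minimality.

The problem comes from Huber's (1964) theory of robust estimation and from minimax estimation of a normal mean. For later work on least favorable priors, see Feldman (1991), Johnstone (1994), Dytso et al. (2018), and Barletta and Dytso (2026). For the general theorem we know of no proof other than the original one.

That proof takes three results from Huber: existence, uniqueness, and a variational inequality obtained by differentiating $I$. It then integrates the inequality against the mixing measure. This requires an interchange of signed integrals, which is justified by special hypotheses.

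We apply the minimax principle at the outset, to compactly supported test functions, for which every integrand is bounded. This gives existence. Uniqueness and the equalizer property then follow from one identity, (2.6), whose terms are nonnegative. We never differentiate $I$, and the one result of Huber's that we use is proved below.

The ingredients have a history. The test-function description of $I$ is Huber's (1964; 1981, Theorem 4.2), and the square in (2.3) is also the basis of score matching (Hyvärinen, 2005). Step 1 below is the classical separation proof of a minimax theorem; see Fan (1953) for general theorems of this kind. The treatment of an extremal information problem as a game appears in Topsøe (1979) and Grünwald and Dawid (2004). The passage from analyticity to an impossible Riccati equation in Step 4 is due to Bickel and Collins, and we only shorten it.

## 2. THE GENERAL RESULT

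Put $\Gamma=E\cap R$ and $I_0=\inf_{\mathcal F}I$. As in Huber's theory, a distribution on $[-\infty,\infty]$ is identified with its restriction to $R$, which may have mass less than one. The *support* of $\nu$ consists of the real points whose neighborhoods all have positive mass, together with any atoms at $\pm\infty$.

We assume the following conditions, labelled as in Bickel and Collins.

**(A.1), (A.3), (A.6)** For $\gamma\in\Gamma$, $F_\gamma$ has an absolutely continuous probability density $f_\gamma$, and $I(F_\gamma)<\infty$.

**(A.2)** On each compact $K\subset R$, the densities $f_\gamma$, $\gamma\in\Gamma$, have a common lower bound $c_K>0$.

**(A.5)** For $\gamma\in\Gamma$, $\int|w|f_\gamma\,dx<\infty$ implies $\int|w|T_\gamma\,dx<\infty$. Here $T_\gamma(x)$ is the integral of $|f_\gamma'|$ over $(x,\infty)$ if $x\geq0$, and over $(-\infty,x)$ if $x<0$.

**(B.2)** If $wf_\gamma$ is integrable for every $\gamma\in\Gamma$, its integral is analytic on $\Gamma$, finite endpoints included. The same holds for $wf'_\gamma$.

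**(C.1)** At an infinite endpoint of $E$, $F_{\pm\infty}$ is the limit in distribution of $F_\gamma$.

**(D)** Either (i) every $w$ with $\int wf'_\gamma\,dx=0$ for all $\gamma\in\Gamma$ is a.e. constant, or (ii) every $f_\gamma$ is even, and every odd $w$ with this property vanishes a.e.

The next three conditions will be used only for an atom at infinity.

**(C.2)** If $F_{\pm\infty}$ has a density on $R$, that density is absolutely continuous.

**(E)** Mixture densities may be differentiated under the integral sign.

**(F)** Either (i) for each $\nu$ there is a finite $c(\nu)$ such that $\int|f'_\gamma(x)|\,\nu(d\gamma)\le c(\nu)\,|\int f'_\gamma(x)\,\nu(d\gamma)|$ for all $x$, or (ii) $\sup_E I(F_\gamma)<\infty$.

*Note:* The printed form of (A.5) uses integrals over $(x,\infty)$ for negative $x$ as well. Those do not vanish at $-\infty$, so they are not integrable even for $w=1$. We have stated the two-tailed form, which is what the integration by parts in the original proof requires.

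When $F$ has an absolutely continuous density $f$, set

$$J(\psi,F)=\int(-2\psi f'-\psi^2f)\,dx,\tag{2.1}$$

provided both terms are integrable. For a *test function*, meaning $\psi\in C_c^1(R)$, this equals

$$J(\psi,F)=\int(2\psi'-\psi^2)\,dF,\tag{2.2}$$

and we use (2.2) as the definition for arbitrary $F$. It is concave in $\psi$ and linear in $F$. We abbreviate $J(\psi,F_\gamma)$ to $J(\psi,\gamma)$.

**Theorem 1:** *Assume (A.1)–(A.3), (A.5), (A.6), (B.2), (C.1) and (D). Then $I$ attains its minimum on $\mathcal F$. If $F_0=\int F_\gamma\,\nu_0(d\gamma)$ is a minimizer, then:*

*(i) $F_0$ is the only minimizer, as a measure on $R$.*

*(ii) $F_0$ has a positive, absolutely continuous density $f_0$, so that $\psi_0=-f_0'/f_0$ exists a.e.*

*(iii) $J(\psi_0,\gamma)=I(F_0)$ at every real point of the support of $\nu_0$. Under (C.2), (E) and (F), this holds at atoms at $\pm\infty$ too, and hence on the whole support.*

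*(iv) The support of $\nu_0$ is countable and has no finite accumulation point.*

Write $\|\cdot\|_F$ for the norm of $L^2(F)$. If $I(F)<\infty$ and $s_F=-f'/f$ is the score of $F$, completing the square gives

$$J(\psi,F)=I(F)-\|\psi-s_F\|_F^2,\qquad \psi\in L^2(F).\tag{2.3}$$

We first recall Huber's characterization of $I$, with its standard proof.

**Lemma:** *For every finite measure $F$ on $R$, $I(F)=\sup\{J(\psi,F):\psi\in C_c^1\}$.*

**Proof:** If $I(F)<\infty$, use (2.3) and the density of $C_c^1$ in $L^2(F)$. It remains to show that a finite supremum $M$ forces $I(F)<\infty$.

Since $J(t\psi,F)\le M$ for all real $t$, we have $|\int\psi'dF|\le M^{1/2}\|\psi\|_F$. Hence there is $s\in L^2(F)$ with $\int\psi'dF=\int\psi s\,dF$ for all test functions. By Fubini's theorem the right side is $\int\psi'g\,dx$, where $g(x)=\int_{(x,\infty)}s\,dF$. So $F-g\,dx$ has distributional derivative zero, and $F$ has a density $f=g+\text{const}$. The formula for $g$ now shows that $f$ is absolutely continuous with $f'=-sf$. Thus $I(F)=\|s\|_F^2<\infty$. □

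**Proof of Theorem 1:**

*Step 1: Existence.* For a test function $\psi$, the function $J(\psi,\cdot)$ is continuous on the compact set $E$, by (2.2), (B.2) and (C.1). Let

$$v=\sup_{\psi\in C_c^1}\ \min_{\gamma\in E}J(\psi,\gamma).$$

For $F\in\mathcal F$ we have $\min_\gamma J(\psi,\gamma)\le J(\psi,F)\le I(F)$. Therefore $0\le v\le I_0<\infty$.

The set

$$U=\{u\in C(E):\ u<J(\psi,\cdot)\text{ on }E\text{ for some }\psi\in C_c^1\}$$

is nonempty, open and convex, and does not contain the constant $v$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\nu$ on $E$ with $\int u\,d\nu\le v\,\nu(E)$ for all $u\in U$. As $U$ is closed under subtraction of nonnegative continuous functions, $\nu$ is positive. Normalize it to have mass one, and let $F=\int F_\gamma\,\nu(d\gamma)$.

Taking $u=J(\psi,\cdot)-\delta$ and letting $\delta\downarrow0$ gives $J(\psi,F)\le v$ for every test function. By the lemma, $I(F)\le v$. So $F$ is a minimizer and $v=I_0$. We may therefore fix test functions $\psi_1,\psi_2,\dots$ with

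$$J(\psi_n,\gamma)\ge I_0-2^{-n}\qquad\text{for all }\gamma\in E.\tag{2.4}$$

*Step 2: Proof of (i) and (ii).* Let $F_0=\int F_\gamma\,\nu_0(d\gamma)$ be any minimizer. Its information is finite, so it has an absolutely continuous density $f_0$. The lower bound (A.2) passes to limits and mixtures, so $f_0>0$. This proves (ii). Being positive and integrable, $f_0$ is not constant, and so

$$I_0>0.\tag{2.5}$$

Fix a Borel version of $\psi_0$. Applied to $\psi_n$ and $F_0$, (2.3) reads

$$\|\psi_n-\psi_0\|_{F_0}^2+\int_E\big[J(\psi_n,\gamma)-I_0+2^{-n}\big]\,\nu_0(d\gamma)=2^{-n}.\tag{2.6}$$

The bracket is nonnegative by (2.4). The first term equals both $\int(\psi_n-\psi_0)^2f_0\,dx$ and $\int_E\|\psi_n-\psi_0\|^2_{F_\gamma}\,\nu_0(d\gamma)$. A sequence of nonnegative functions with summable integrals tends to zero almost everywhere. Consequently

$$\psi_n\to\psi_0\quad\text{Lebesgue-a.e.},\tag{2.7}$$

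and

$$\|\psi_n-\psi_0\|_{F_\gamma}\to0,\qquad J(\psi_n,\gamma)\to I_0\qquad\text{for }\nu_0\text{-a.e. }\gamma.\tag{2.8}$$

The $\psi_n$ were fixed before $F_0$ was chosen. By (2.7), all minimizers therefore have the same score, and their densities are proportional. Since $I(cF_0)=cI_0$, (2.5) forces $c=1$. This proves (i).

*Step 3: Proof of (iii).* Let $\gamma\in\Gamma$. By (2.3) and (2.4), the sequence $\psi_n$ is bounded in $L^2(F_\gamma)$. Then (2.7) and Fatou's lemma give $\psi_0\in L^2(F_\gamma)$. Both terms of $J(\psi_0,\gamma)$ are thus integrable for every $\gamma\in\Gamma$, and (B.2) shows that

$$J(\psi_0,\cdot)\ \text{ is analytic on }\Gamma.\tag{2.9}$$

By (2.3), $J(\cdot,\gamma)$ is continuous on $L^2(F_\gamma)$. So (2.8) gives $J(\psi_0,\gamma)=I_0$ for $\nu_0$-a.e. $\gamma\in\Gamma$. By (2.9), the equality holds at every real point of the support.

Now assume (C.2), (E) and (F), and let $\gamma=\pm\infty$ have mass $p>0$. Then (2.8) holds at $\gamma$. Under (F)(ii), $I(F_\gamma)<\infty$, and the same continuity argument applies. Under (F)(i), the bound $pF_\gamma\le F_0$ and (C.2) provide $f'_\gamma$, and (E) gives $p|f'_\gamma|\le c(\nu_0)|f_0'|$ a.e. Hence

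$$\int|\psi_n-\psi_0|\,|f'_\gamma|\,dx\le p^{-1}c(\nu_0)\,I_0^{1/2}\,\|\psi_n-\psi_0\|_{F_0}\to0 .$$

With (2.8), this again gives $J(\psi_0,\gamma)=\lim_n J(\psi_n,\gamma)=I_0$.

*Step 4: Proof of (iv).* Suppose that the support has a finite accumulation point. By Step 3 and the identity theorem, $J(\psi_0,\gamma)=I_0$ throughout $\Gamma$. Put

$$h=\psi_0^2+I_0,\qquad H(x)=\int_0^xh(y)\,dy.$$

Let $\gamma\in\Gamma$. We know that $\int hf_\gamma<\infty$, so $H$ is finite by (A.2), and $\int|Hf'_\gamma|=\int hT_\gamma<\infty$ by (A.5). Also $\int|f_\gamma'|\le I(F_\gamma)^{1/2}$, so the density $f_\gamma$ vanishes at $\pm\infty$. Fubini's theorem on each half-line gives $\int Hf'_\gamma=-\int hf_\gamma$. Therefore

$$\int(H-2\psi_0)f'_\gamma\,dx=J(\psi_0,\gamma)-I_0=0\qquad\text{for all }\gamma\in\Gamma.$$

If all $f_\gamma$ are even, so is $f_0$, and then $H-2\psi_0$ is odd. Either form of (D) thus makes $H-2\psi_0$ a.e. constant.

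After a change on a null set, $\psi_0$ is continuous. Then $H$, and with it $\psi_0$, is continuously differentiable, and $2\psi_0'=\psi_0^2+I_0$ on $R$. This says that

$$\frac{d}{dx}\arctan\frac{\psi_0(x)}{\sqrt{I_0}}=\frac{\sqrt{I_0}}2>0\qquad\text{for all }x\in R,$$

which is impossible for a bounded function. So each bounded interval contains only finitely many points of the support. □

**Remark 2.1:** Conditions (A.4), (A.7), (B.1) and (B.3) of Bickel and Collins have not been used. Conditions (C.2), (E) and (F) enter only in the last paragraph of Step 3. They play no part in existence, uniqueness or discreteness, and can be omitted entirely when $E$ is bounded.

**Remark 2.2:** Our two conventions about infinity cannot be avoided, even under all the original hypotheses. For uniqueness, see Example (ii) below. For the support, consider the normal scale example of Bickel and Collins. There the atoms accumulate at $+\infty$, which has no mass (their Theorem 2). The inequality $m<0$ accompanying their (3.3) says that $J(\psi_0,+\infty)>I_0$. So (iii) does not extend to infinite limit points without mass.

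## 3. EXAMPLES

In both examples $E=[-\infty,\infty]$, and $\Phi$ and $\phi$ denote the standard normal distribution function and density. Each $f_\gamma$, $\gamma\in R$, is smooth, positive and monotone in both tails. Hence $T_\gamma=f_\gamma$ outside a compact set, which gives (A.5). The other conditions (A) listed above, and (C.1), are immediate.

**(i) A family that violates (F).** Fix $0<\varepsilon<1$, and let

$$f_\gamma=(1-\varepsilon)g+\varepsilon\phi_\sigma,\qquad g(x)=\tfrac12[\phi(x-2)+\phi(x+2)],$$

where $\sigma=e^\gamma$ and $\phi_\sigma(x)=\sigma^{-1}\phi(x/\sigma)$.

Condition (F)(ii) fails because $F_{-\infty}$ has an atom at $0$. For small $x>0$, $f'_\gamma(x)$ is negative at $\sigma=x$ and positive for large $\sigma$. A suitable two-point $\nu$ therefore violates (F)(i).

We check (B.2) and (D)(ii) by Laplace transforms, as Bickel and Collins do for $g=\phi$. The function $|\phi_\sigma'|$ is at most a constant times $|\phi_{2\sigma}'-\phi_\sigma'|+|\phi_{3\sigma}'-\phi_\sigma'|$. So if every $wf_\gamma'$ is integrable, so are $wg'$ and every $w\phi'_\sigma$. The corresponding statement for $wf_\gamma$ follows from positivity. Up to powers of $\sigma$, the integrals $\int w\phi_\sigma$ and $\int w\phi_\sigma'$ are Laplace transforms in $\sigma^{-2}$. This gives (B.2).

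If $w$ is odd and $\int wf'_\gamma=0$ for all $\gamma$, then $\int w\phi'_\sigma$ is a constant $c$. Thus $\int(w+cx)\phi_\sigma'=0$ for all $\sigma$, and $w=-cx$ a.e. by uniqueness of the transform. Finally $c=\int wf'_\gamma=0$, which gives (D)(ii).

By Theorem 1, the minimizer is unique and the support of its mixing measure has no finite accumulation point.

**(ii) Undetermined mass at infinity.** Let $G$ be the standard Cauchy distribution, with density $g$, score $s(x)=2x/(1+x^2)$ and information $\frac12$. Put

$$F_\gamma(x)=(1-\varepsilon_\gamma)G(x)+\varepsilon_\gamma\Phi(x-\gamma),\qquad \frac1{\varepsilon_\gamma}=2+\frac{128}{1+\gamma^2}.$$

If $wf_\gamma$ or $wf'_\gamma$ is integrable for an interval of $\gamma$'s, then $w/(1+|x|^3)$ is integrable. The convolutions $w*\phi$ and $w*\phi'$ are then entire, which gives (B.2). If $\int wf'_\gamma=0$ on an interval, the entire function $\int w(x)\phi'(x-\gamma)\,dx$ agrees there with $(1-1/\varepsilon_\gamma)\int wg'$. The latter has poles at $\pm i$ unless $\int wg'=0$. Hence $w*\phi'=0$, and taking Fourier transforms shows that $w$ is constant. So (D)(i) holds. The remaining original conditions are routine, with $I(F_\gamma)\le1$ by convexity.

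The function $q=2s'-s^2$ satisfies $q(x)\ge-8/(1+x^2)$ and $\int q\,dG=\frac12$. From $1+\gamma^2\le2(1+x^2)(1+(x-\gamma)^2)$ we obtain

$$\int q\,dF_\gamma\ge\frac{1-\varepsilon_\gamma}2-\frac{32\,\varepsilon_\gamma}{1+\gamma^2}=\frac14 .$$

Integration by parts and (2.3) now give $I(F)\ge\int q\,dF\ge\frac14$ for all $F\in\mathcal F$. Both $F_{+\infty}=\frac12G+\frac12\delta_{+\infty}$ and $F_{-\infty}=\frac12G+\frac12\delta_{-\infty}$ attain this bound. They agree on $R$, as Theorem 1 requires, but differ at infinity.
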